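\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\y}{\bm{y}}
\newcommand{\U}[1]{\mathbf{U}_{#1}}
\newcommand{\hpsi}{\widehat{\bm{\psi}}}

\begin{document}

\title{How Many Frequencies for Infinite Depth?\\
Bandlimited Power Scattering Answers: About $\log_2 Q$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Shannon scattering network with squared modulus, the number of nonzero layers of a periodic signal is at most its bandwidth in octaves.
We ask when the bandwidth may be replaced by the number $N$ of sinusoidal components.
We treat Shannon wavelets of quality factor $Q$, along with other bandlimited analytic wavelets whose frequency response is nonnegative and of comparable width.
The answer depends on one parameter, $L=\log_2Q+O(1)$.
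First, we bound the depth independently of the frequencies whenever $N<L+2$.
Secondly, we show that this bound is asymptotically sharp: as $Q\to\infty$, the largest depth is equivalent to $L\ln\frac{L+1}{L+1-N}$, uniformly in $N\leq L$.
Thirdly, we construct chords of $L+3\log_2L+O(1)$ sine waves that have nonzero coefficients at every order, and prove that such chords occupy a set of positive measure.
\end{abstract}

\section{Introduction}
Two pure tones that fall within one auditory filter produce beats.
With more tones, the beats may beat against each other, and so on.
The scattering transform \cite{mallat} mimics this hierarchy by alternating wavelet filters and envelope detectors.
And\'en and Mallat \cite{anden} observed that its second layer responds to the interval between neighboring partials.
Deeper layers respond to intervals between intervals.

Lostanlen, Cohen-Hadria, and Bello \cite{source} studied where this hierarchy stops.
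Their network has octave-wide Shannon wavelets and a squared modulus.
Their theorem says that a periodic signal spanning $M$ octaves has no nonzero coefficient beyond order $M$.
Yet two sine waves never get past the second layer, however many octaves separate them from their common fundamental.
One may therefore hope to improve the theorem for sparse spectra, by counting components rather than octaves.

This article determines how far that improvement goes, as a function of the quality factor $Q$.
For Shannon wavelets with squared modulus, it is possible up to $\log_2Q$ components, and we find the largest depth asymptotically throughout that range.
With only $O(\log\log Q)$ more components it is impossible: the depth can be infinite, and sparse periodic signals can be nearly as deep as any signal of the same bandwidth.
Both directions rest on the geometry of numbers.

\section{Narrowband recursive heterodyning}
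A \emph{chord} with $N$ components is a signal
\begin{equation}
\y(t)=\sum_{n=1}^{N}a_n\cos(f_nt+\varphi_n),\qquad f_n>0.
\end{equation}
It is periodic with a \emph{bandwidth of $M$ octaves} if, for some $f_0>0$, all ratios $f_n/f_0$ are integers below $2^M$.

The wavelet $\bm{\psi}_\lambda$ multiplies $\mathrm{e}^{\mathrm{i}ft}$ by $\hpsi(f/\lambda)$.
The variable $\lambda>0$ ranges over any set that contains all integer powers of two, such as $\{2^{j/Q}:j\in\Z\}$.
As in \cite{source}, which follows \cite{balestriero}, the nonlinearity measures power.
Along a path $(\lambda_1,\lambda_2,\ldots)$, we set
\begin{equation}
\U{0}\y=\y,\qquad \U{m}\y=\big|\U{m-1}\y\ast\bm{\psi}_{\lambda_m}\big|^2.
\end{equation}
For $m\geq1$, this is a nonnegative trigonometric sum.
It vanishes identically if and only if its time average, the scattering coefficient, is zero.
The \emph{depth} of $\y$ is the supremum of the orders $m$ such that $\U{m}\y\not\equiv0$ on some path.
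We write $D(N)$ for the supremum of the depth over chords with at most $N$ components.

Upper bounds require the first of the following hypotheses, and lower bounds require both.
\begin{itemize}
\item[(H1)] For some $\xi>0$ and $L\geq1$, the function $\hpsi$ vanishes outside $[\xi(1-2^{-L}),\xi]$.
\item[(H2)] The function $\hpsi$ is nonnegative. For some $\nu>0$ and $\kappa\geq1$, it is positive on $[\nu(1-2\eta),\nu(1+2\eta)]$, where $\eta=2^{-L-\kappa}$.
\end{itemize}
Our main example is the complex Shannon wavelet of integer quality factor $Q$, for which $\hpsi$ is the indicator of $[1,2^{1/Q})$.
Taking $\nu$ at the midpoint, both hypotheses hold with $\kappa=2$ and
\begin{equation}
L=-\log_2\big(1-2^{-1/Q}\big)\in[\log_2Q,\,1+\log_2Q].
\end{equation}
The setting of \cite{source} is $Q=L=1$.
The hypotheses also allow smooth, overlapping filters.

\section{Extinction of sparse chords\\ in a scattering network}
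One layer may nearly square the number of components, so counting them does not show that the cascade ends.
Instead, we regard each difference tone as an integer combination of $f_1,\ldots,f_N$, that is, as a point of $\Z^N$.
Suppose that the points present at some node span $d$ dimensions.
The next layer stretches their convex hull by at most a factor of two in $d-1$ directions, while the filter compresses the remaining direction by $2^L$.
If $d-1<L$, the volume shrinks until the dimension has to drop.
The Appendix turns this picture into the following theorem.

\begin{thm}\label{thm:upper}
Assume (H1).
\begin{itemize}
\item[(a)] If $N<L+2$, then
\begin{equation}\label{eq:upper}
D(N)\leq1+\sum_{d=1}^{N-1}\frac{L+1+\log_2d}{L+1-d}.
\end{equation}
\item[(b)] If $N\leq2\sqrt{L}-2$, then $D(N)\leq N$.
\item[(c)] A periodic chord with a bandwidth of $M$ octaves has depth at most $\lceil M/L\rceil$.
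\end{itemize}
\end{thm}

For instance, with semitone-wide Shannon wavelets ($Q=12$, $L\approx4.155$), five sine waves have depth at most $13$ and six have depth at most $61$, whatever their frequencies.

Part (c) serves as a baseline and contains no new idea.
For $L=1$ it is the bound of \cite{source}, and Wiatowski, Grohs, and B\"olcskei \cite{wiatowski} have discussed how bandlimited filters prune the scattering tree.
In the same vein, H\"aberle and B\"olcskei \cite{haberle} exhibit a Weyl--Heisenberg network with squared modulus that is trivial beyond its second layer.
Parts (a) and (b) differ from these results in that they rely on the number of components.

\section{Application to counting components}
One sine wave has depth at most one, and two have depth at most two.
It is tempting to extrapolate that $D(N)=N$, in which case a nonzero coefficient of order $m$ would certify the presence of $m$ components.
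The next theorem locates the point where this rule fails and gives the law that replaces it.

\begin{thm}\label{thm:sharp}
Assume (H1) and (H2).
\begin{itemize}
\item[(a)] We have $D(N)=N$ if $N\leq2\sqrt L-2$, and $D(N)>N$ if $N\geq2\sqrt L+\frac32\log_2L+C$.
\item[(b)] As $L\to\infty$, uniformly in $1\leq N\leq L$,
\begin{equation}\label{eq:law}
D(N)=\Big(1+O\Big(\frac{\ln\ln L}{\ln L}\Big)\Big)\,L\ln\frac{L+1}{L+1-N}.
\end{equation}
\end{itemize}
The constant $C$ and the implied constant depend only on $\kappa$.
Both statements remain true if $D(N)$ is defined with periodic chords only.
\end{thm}

Thus, for a fixed $0<x<1$, chords with $\lfloor xL\rfloor$ components reach a depth equivalent to $L\ln\frac1{1-x}$.
At $N=\lfloor L\rfloor$, the largest depth is equivalent to $N\ln N$.
In particular, the leading constant in Equation \ref{eq:upper} cannot be improved.

Our extremal chords alternate between two kinds of layers.
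A layer of the first kind uses up one component and roughly doubles the range of available integer coefficients.
A layer of the second kind uses up no component, and spends some of that range on finding close difference tones.
The nearer $N$ is to $L$, the cheaper the second kind becomes.

\section{Beyond the threshold:\\ chords of infinite depth}
In dimensions slightly above $L$, layers of the second kind cost nothing and may go on forever.
Define
\begin{equation}\label{eq:constants}
\begin{gathered}
L'=L+\kappa+5,\qquad g(d)=16+\lceil3\log_2d\rceil,\\
N_\ast=\lceil L'\rceil+g(\lceil L'\rceil).
\end{gathered}
\end{equation}
For fixed $\kappa$, we have $N_\ast=L+3\log_2L+O(1)$.

\begin{thm}\label{thm:infinite}
Assume (H1) and (H2).
\begin{itemize}
\item[(a)] Some chord with at most $N_\ast$ components, unit amplitudes, and zero phases has $\U{m}\y\not\equiv0$ for all $m$, along a single decreasing path.
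\item[(b)] For every $M\geq1$, some periodic chord with at most $N_\ast$ components and a bandwidth of $M$ octaves has depth at least
\[
\frac{M}{L+\kappa+4}-C_{\bm\psi},
\]
where $C_{\bm\psi}$ does not depend on $M$.
\item[(c)] If $N\geq N_\ast+2$, there is a set of frequency vectors of positive Lebesgue measure in $\R^N$, each of which gives infinite depth for almost all amplitudes and phases.
\end{itemize}
\end{thm}

Together with Theorem \ref{thm:upper}, this shows that the fewest sine waves of infinite depth in a Shannon network number
\begin{equation}
\log_2Q+O(\log\log Q).
\end{equation}
By part (c), the same estimate holds if null sets of chords are disregarded.
By part (b), assuming at most $N_\ast$ components improves the slope of the bound $\lceil M/L\rceil$ by no more than a factor $1+O(1/L)$.
The chord in part (a) consists of an equal-tempered scale of $\lceil L'\rceil$ notes and $g(\lceil L'\rceil)$ auxiliary tones, all shifted by a common frequency.
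For $Q=12$, this is the chromatic scale and $N_\ast=39$.

A related literature concerns the plain modulus and finite-energy signals.
Waldspurger \cite{waldspurger} bounds the energy of deep layers by the high-frequency content of the input.
F\"uhr and Getter \cite{fuhr} show that this energy may decay arbitrarily slowly for rough inputs.
Getter \cite{getter} obtains subexponential decay for a bandlimited input and a specially designed filterbank.
These results do not apply here, since the plain modulus can create infinitely many frequencies in one step, whereas each node of our network carries finitely many.

\section{Conclusion}
For Shannon scattering with squared modulus, the number of components controls the depth up to about $\log_2Q$ components and no further.
Below this threshold, the largest depth follows Equation \ref{eq:law}.
We leave open the exact location of the threshold between $L+2$ and $L+3\log_2L+O(1)$.
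Our statements concern exact zeros for bandlimited wavelets, and the asymptotic ones require large $Q$.
Estimating the magnitude of the deep coefficients is a separate problem, which we have not addressed.

\begin{thebibliography}{99}
\bibitem{mallat} S. Mallat, ``Group invariant scattering,'' \emph{Comm. Pure Appl. Math.}, vol. 65, pp. 1331--1398, 2012.
\bibitem{anden} J. And\'en and S. Mallat, ``Scattering representation of modulated sounds,'' in \emph{Proc. DAFx}, 2012.
\bibitem{source} V. Lostanlen, A. Cohen-Hadria, and J. P. Bello, ``One or two frequencies? The scattering transform answers,'' arXiv:2003.01037, 2020.
\bibitem{balestriero} R. Balestriero and H. Glotin, ``Linear time complexity deep Fourier scattering network and extension to nonlinear invariants,'' arXiv:1707.05841, 2017.
\bibitem{wiatowski} T. Wiatowski, P. Grohs, and H. B\"olcskei, ``Topology reduction in deep convolutional feature extraction networks,'' arXiv:1707.02711, 2017.
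\bibitem{haberle} K. H\"aberle and H. B\"olcskei, ``Separation capacity of scattering networks,'' arXiv:2606.30822, 2026.
\bibitem{waldspurger} I. Waldspurger, ``Exponential decay of scattering coefficients,'' arXiv:1605.07464, 2016.
\bibitem{fuhr} H. F\"uhr and M. Getter, ``Energy propagation in scattering convolution networks can be arbitrarily slow,'' arXiv:2406.05121, 2024.
\bibitem{getter} M. Getter, ``Universal admissibility for scattering transforms,'' arXiv:2608.18064, 2026.
\bibitem{schmidt} W. M. Schmidt and L. Summerer, ``Parametric geometry of numbers and applications,'' \emph{Acta Arith.}, vol. 140, pp. 67--91, 2009.
\bibitem{cassels} J. W. S. Cassels, \emph{An Introduction to Diophantine Approximation}. Cambridge University Press, 1957.
\bibitem{banaszczyk} W. Banaszczyk, ``New bounds in some transference theorems in the geometry of numbers,'' \emph{Math. Ann.}, vol. 296, pp. 625--635, 1993.
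\end{thebibliography}

\section*{Appendix A: proof of Theorem \ref{thm:upper}}
By a \emph{polytope}, we mean the convex hull $K\neq\{0\}$ of a finite nonempty subset of $\Z^N$ that is symmetric about the origin.
Let $V$ be its span and $d=\dim V$.
Put
\[
\Delta(K)=\max_{v_1,\ldots,v_d\in K}|\det(v_1,\ldots,v_d)|,
\]
where coordinates refer to a basis of the lattice $V\cap\Z^N$.
By multilinearity, the maximum is attained at vertices.
Hence $\Delta(K)$ is a positive integer.

\begin{lem}\label{lem:det}
Let $K$, $K'$ be polytopes of dimensions $d$, $d'$, with $K'\subset sK$ for some $s>0$. Then
\begin{equation}\label{eq:drop}
\Delta(K')\leq s^{d'}\Delta(K).
\end{equation}
If $d'=d$ and a linear form $\ell$ has maxima $w>0$ on $K$ and $w'$ on $K'$, then
\begin{equation}\label{eq:stay}
\Delta(K')\leq d\,s^{d-1}\frac{w'}{w}\Delta(K).
\end{equation}
\end{lem}
\begin{proof}
Let $V'\subset V$ be the spans, and let $v_1,\ldots,v_{d'}$ attain $\Delta(K')$.
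Complete the vectors $v_i/s\in K$ to a basis of $V$ with vertices of $K$.
A basis of $V'\cap\Z^N$ extends to a basis of $V\cap\Z^N$, because the quotient has no torsion.
In these coordinates, our $d$ vectors form a block triangular matrix.
One diagonal block has determinant $\pm s^{-d'}\Delta(K')$, and the other has a nonzero integer determinant.
This gives \eqref{eq:drop}.

If $d'=d$, choose $u\in K$ with $\ell(u)=w$. Cramer's rule reads
\[
\det(v_1,\ldots,v_d)\,u=\sum_{i=1}^d\det(\ldots,v_{i-1},u,v_{i+1},\ldots)\,v_i.
\]
Each determinant on the right has modulus at most $s^{d-1}\Delta(K)$.
Applying $\ell$ gives \eqref{eq:stay}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix a path with $\U{m}\y\not\equiv0$ and $m\geq2$.
Let $I_k=[\lambda_k\xi(1-2^{-L}),\lambda_k\xi]$ and $\ell(x)=\sum_nx_nf_n$.
Denoting the standard basis of $\Z^N$ by $(e_n)$, define
\begin{align*}
A_1&=\{e_n:f_n\in I_1\},\\
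A_{k+1}&=\{x\in A_k-A_k:\ell(x)\in I_{k+1}\}.
\end{align*}
By induction, the frequencies of $\U{k-1}\y\ast\bm\psi_{\lambda_k}$ lie in $\ell(A_k)$, and those of $\U{k}\y$ lie in $\ell(A_k-A_k)$.
Thus $A_1,\ldots,A_m$ are nonempty.

For $1\leq k<m$, let $K_k$ be the convex hull of $A_k-A_k$, let $d_k$ be its dimension, and let $w_k=\max_{K_k}\ell$.
The number $w_k$ is the diameter of $\ell(A_k)$, and it is positive since $A_{k+1}\neq\emptyset$.
A finite subset of $I_k$ with largest element $f$ has diameter at most $2^{-L}f$.
Moreover, $A_{k+1}\subset K_k$. Therefore
\begin{equation}\label{eq:nest}
K_{k+1}\subset2K_k,\qquad w_{k+1}\leq2^{-L}w_k.
\end{equation}
Let $K_0$ be the convex hull of the vectors $\pm e_n$.
Then $\Delta(K_0)=1$ and $K_1\subset2K_0$.
Coordinates sum to zero on $K_1$, so that
$N-1\geq d_1\geq\cdots\geq d_{m-1}\geq1$.

(a) Let $n_d$ be the number of indices $k\geq1$ with $d_k=d$.
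If $n_d\geq1$, they form an interval $\{k,\ldots,k'\}$.
Apply \eqref{eq:drop} from $K_{k-1}$ to $K_k$, and then \eqref{eq:stay} once, from $K_k$ to $K_{k'}$, with $s=2^{n_d-1}$:
\begin{align*}
\log_2\frac{\Delta(K_{k'})}{\Delta(K_{k-1})}
&\leq d+\log_2d-(n_d-1)(L+1-d)\\
&=L+1+\log_2d-n_d(L+1-d).
\end{align*}
Call the last expression $x_d$, and note that $x_d\geq0$ when $n_d=0$.
Since $\Delta\geq1=\Delta(K_0)$, telescoping gives $X_j:=\sum_{d=j}^{N-1}x_d\geq0$ for every $j$.
The weights $\omega_d=1/(L+1-d)$ are positive and increasing for $1\leq d\leq N-1$. Hence
\[
\sum_{d=1}^{N-1}\omega_dx_d=\omega_1X_1+\sum_{j=2}^{N-1}(\omega_j-\omega_{j-1})X_j\geq0.
\]
As $\sum_dn_d=m-1$, this is \eqref{eq:upper}.

(b) If $m>N$, the sequence $d_1,\ldots,d_{m-1}$ has a first repetition $d_k=d_{k+1}=d$, and then $d\leq N-k$.
Inequality \eqref{eq:drop} gives $\Delta(K_k)\leq2^{kd}$.
By \eqref{eq:stay} and $d\leq2^{d-1}$,
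\[
1\leq\Delta(K_{k+1})\leq d\,2^{d-1-L}2^{kd}\leq2^{(k+2)d-2-L}.
\]
So $L+2\leq(k+2)d\leq(N+2)^2/4$, which contradicts the assumption on $N$.

(c) Here $w_1<2^{M-L}f_0$ and $w_{m-1}\geq f_0$.
By \eqref{eq:nest}, we obtain $(m-1)L<M$.
\end{proof}

\section*{Appendix B: chains of difference tones}
From now on, (H1) and (H2) hold. Note that $\eta\leq1/4$.
A \emph{window} is an interval $[\mu(1-\eta),\mu(1+\eta)]$ whose center is $\mu=\lambda\nu$, with $\lambda$ an integer power of two.
A number $c$ is a \emph{carrier} for $B\subset\R$ if $c+B$ lies in a window.
Since windows grow in proportion to their centers, every bounded set has intervals of carriers of positive length, located arbitrarily far to the right.

For finite nonempty sets $A,B\subset\R$, we write $A\to B$ if $c+B\subset A-A$ for some carrier $c$ of $B$.
This relation persists if we translate either set, enlarge $A$, or shrink $B$.
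Its simplest instance is
\begin{equation}\label{eq:simple}
B\cup\{-c\}\to B\qquad\text{for every carrier $c$ of $B$.}
\end{equation}

\begin{lem}\label{lem:realize}
Let $A_1\to\cdots\to A_m$.
Translate these sets so that $A_j$ lies in a window of center $\mu_j=\lambda_j\nu$ and $A_{j+1}\subset A_j-A_j$.
Let $\zeta\geq0$ satisfy $2^{j-1}\zeta\leq\eta\mu_j$ for all $j\leq m$.
Let $\y$ be a chord with positive amplitudes, zero phases, and a frequency within $\zeta$ of each point of $A_1$.
Then $\lambda_1>\cdots>\lambda_m$, and $\U{m}\y\not\equiv0$ along this path.
\end{lem}
\begin{proof}
The path decreases because $\mu_{j+1}(1-\eta)\leq2\eta\mu_j$.
Filtering and taking the squared modulus both preserve nonnegativity of Fourier coefficients, so no cancellation occurs.
We claim that $\U{j-1}\y$ has a positive coefficient within $2^{j-1}\zeta$ of each point of $A_j$.
This holds for $j=1$.
If it holds for $j$, these frequencies are within $2\eta\mu_j$ of $\mu_j$, so they survive $\bm\psi_{\lambda_j}$ by (H2).
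Their differences then have positive coefficients in $\U{j}\y$.
This shows that $\U{j}\y\not\equiv0$ and proves the claim for $j+1$.
\end{proof}

Let $E(N)$ be the supremum of $m-N$ over all chains $A_1\to\cdots\to A_m$ with $|A_1|\leq N$.
Then $E(1)\geq0$, and $E$ is nondecreasing by \eqref{eq:simple}.
Lemma \ref{lem:realize} gives
\begin{equation}\label{eq:excess}
D(N)\geq N+E(N)\geq N.
\end{equation}
Taking $\zeta>0$ and rational frequencies shows that \eqref{eq:excess} also holds for periodic chords.

We write $Y^{+n}$ for the set of sums of $n$ elements of $Y$, with repetition allowed.
The next lemma builds layers of the first kind.

\begin{lem}\label{lem:expand}
For every finite nonempty $Y\subset\R$ and every integer $k\geq0$, there is a chain of $k+3$ arrows from a set $Z$ with $|Z|\leq|Y|+k+3$ to the set $Y^{+2^k}-Y^{+2^k}$.
\end{lem}
\begin{proof}
Let $Y_0=Y$. For $i=0,\ldots,k$, put
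\[
P_i=Y_i^{+2^{k-i}}-Y_i^{+(2^{k-i}+1)},
\]
choose a carrier $c_i$ for $P_i$, and put $Y_{i+1}=Y_i\cup\{c_i\}$.
Let $X=Y_{k+1}$ and $P_{k+1}=X-X$.
For $i\leq k$, the set $P_{i+1}$ is a signed sum of $p=2^{k-i}+1$ copies of $Y_{i+1}$. Thus
\[
P_{i+1}-P_{i+1}=Y_{i+1}^{+p}-Y_{i+1}^{+p}\supset c_i+P_i,
\]
and $P_{i+1}\to P_i$.
Choose a carrier $c$ for $X-X$, then a carrier $c'$ for $X\cup(X+c)$, and set
\begin{equation}\label{eq:seed}
Z=Y\cup\{c_0,\ldots,c_k,-c',-c'-c\}.
\end{equation}
Then $Z\to X\cup(X+c)\to P_{k+1}\to\cdots\to P_0$.
Finally, $P_0$ contains a translate of $Y^{+2^k}-Y^{+2^k}$.
\end{proof}

\section*{Appendix C: layers that use no component}
We now follow a lattice through increasingly flat convex bodies, a viewpoint borrowed from the parametric geometry of numbers \cite{schmidt}.
Fix integers $d\geq2$ and $J\geq0$. For integers $s\geq0$, set
\begin{gather*}
\delta=\frac1{8d},\qquad\gamma=2(1-2\delta),\qquad\rho=\frac8\eta,\\
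r_s=2^{10+J}d^2\gamma^s,\qquad w_s=\rho^{-s}.
\end{gather*}
Bernoulli's inequality gives $\gamma^{d-1}\geq2^{d-2}$.
As $\rho=2^{L'-2}$, the number $R_s=r_s/(8d^2)$ satisfies
\begin{equation}\label{eq:volume}
R_s^{d-1}w_s\geq128^{d-1}\,2^{J(d-1)-s(L'-d)}.
\end{equation}
Index the coordinates of $\R^d$ from $0$ to $d-1$.
For $\alpha\in[1,2]^{d-1}$, define
\begin{gather*}
\ell_\alpha(z)=z_0+\sum_{j=1}^{d-1}\alpha_jz_j,\\
\|z\|_s=\max\Big(\frac{|\ell_\alpha(z)|}{w_s},\frac{|z_1|}{r_s},\ldots,\frac{|z_{d-1}|}{r_s}\Big),
\end{gather*}
and $G_s=\{x\in\Z^d:\|x\|_s\leq1\}$.
We call $\alpha$ \emph{$s$-good} if every point of $\R^d$ is within $\delta$ of $\Z^d$ in the norm $\|\cdot\|_s$.

The next lemma applies classical tools with explicit constants: Dirichlet's pigeonhole argument, bases of number fields, and transference \cite{cassels}.
We use Banaszczyk's transference theorem \cite{banaszczyk} in the following form.
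For a full-rank lattice in Euclidean $\R^d$, the covering radius times the length of a shortest nonzero dual vector is at most $d/2$.

\begin{lem}\label{lem:good}
(a) The vector $\alpha=(2^{j/d})_{1\leq j<d}$ is $s$-good whenever $s(L'-d)\leq J(d-1)$.

(b) If $J=0$ and $d\geq L'+1$, the vectors $\alpha$ that are $s$-good for all $s$ form a set of measure at least $3/4$.
\end{lem}
\begin{proof}
(a) By \eqref{eq:volume}, $R_s^{d-1}w_s\geq128^{d-1}\geq16d^3$.
Let $n=\lfloor R_s\rfloor\geq1$.
The form $\ell_\alpha$ maps $\{0,\ldots,n\}^d$ into $[0,2dn]$.
Two of these points therefore differ by a vector $u\neq0$ with $\|u\|_\infty\leq r_s/(8d^2)$ and
\[
|\ell_\alpha(u)|\leq\frac{2dn}{(n+1)^d-1}\leq\frac{2d}{R_s^{d-1}}\leq\frac{w_s}{8d^2}.
\]
Let $\theta=2^{1/d}$ and $Tz=(2z_{d-1},z_0,\ldots,z_{d-2})$, so that $\ell_\alpha(Tz)=\theta\ell_\alpha(z)$.
For $0\leq j<d$, the map $T^j$ doubles each entry at most once, and $\theta^j\leq2$.
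Hence $\|T^ju\|_s\leq1/(4d^2)$.

These $d$ integer vectors are linearly independent.
Otherwise, a nontrivial rational relation $\sum_jq_jT^ju=0$ would give $(\sum_jq_j\theta^j)\ell_\alpha(u)=0$.
Both factors are nonzero, since $\theta$ has degree $d$ by Eisenstein's criterion.
Expand any $z\in\R^d$ in this basis and round its coefficients to integers.
The error is at most $\frac d2\cdot\frac1{4d^2}=\delta$.

(b) Consider the lattice of all vectors
\[
\big(\ell_\alpha(x)/w_s,\,x_1/r_s,\ldots,x_{d-1}/r_s\big),\qquad x\in\Z^d.
\]
Its dual consists of the vectors $\big(w_sq_0,(r_s(q_j-\alpha_jq_0))_{j\geq1}\big)$ with $q\in\Z^d$.
If $\alpha$ is not $s$-good, the Euclidean covering radius exceeds $\delta$.
Some nonzero dual vector then has length below $d/(2\delta)=4d^2$.
As $r_s>4d^2$, it has $q_0\neq0$, and we may assume $1\leq q_0<4d^2/w_s$.
Each $\alpha_jq_0$ is within $4d^2/r_s$ of an integer.
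For a given $q_0$, this confines $\alpha$ to a set of measure $R_s^{1-d}$.
Summing over $q_0$ and $s$ and using \eqref{eq:volume}, the exceptional set has measure at most
\[
\sum_{s\geq0}\frac{4d^2}{R_s^{d-1}w_s}\leq\frac{4d^2}{128^{d-1}}\sum_{s\geq0}2^{-s}\leq\frac14.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:descend}
Let $\alpha$ be $s$-good for $0\leq s\leq\tau$.
Let $\ell(z)=\ell_\alpha(z)+\sum_{j\geq1}\varepsilon_jz_j$, where $r_\tau\|\varepsilon\|_1\leq w_\tau$.
Then, for every $\sigma>0$,
\begin{equation}\label{eq:descent}
\sigma\ell(G_0)\to\sigma\ell(G_1)\to\cdots\to\sigma\ell(G_\tau),
\end{equation}
and the window of the arrow leaving $\sigma\ell(G_s)$ has its center above $\sigma w_s/2$.
Moreover, a chain of $J+g(d)-1$ arrows leads to $\sigma\ell(G_0)$ from a set $Z$ with $|Z|\leq d+J+g(d)$.
\end{lem}
\begin{proof}
We have $\ell(e_0)=1$. Since $w_s/r_s$ decreases with $s$,
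\begin{equation}\label{eq:perturb}
|\ell(z)|\leq2w_s\|z\|_s\qquad(s\leq\tau).
\end{equation}
Fix $s<\tau$.
Choose a window of center $\sigma\mu$ with $w_s/2<\mu\leq w_s$, and $x^\ast\in\Z^d$ with $\|x^\ast-\mu e_0\|_{s+1}\leq\delta$.
Every $v\in x^\ast+G_{s+1}$ satisfies $\|v-\mu e_0\|_{s+1}\leq1+\delta$.
This has two consequences.

First, \eqref{eq:perturb} gives $|\ell(v)-\mu|\leq4w_{s+1}=\eta w_s/2\leq\eta\mu$.
So $\sigma\ell(x^\ast)$ is a carrier for $\sigma\ell(G_{s+1})$.

Secondly,
\[
\|v\|_s\leq\max\big(1+2/\rho,\,(1+\delta)\gamma\big)\leq2(1-\delta).
\]
Choose $x\in\Z^d$ with $\|x-v/2\|_s\leq\delta$.
Both $x$ and $x-v$ belong to $G_s$, whence $v\in G_s-G_s$.
This proves \eqref{eq:descent}.

If $x\in G_0$, then $|x_0|\leq1+2(d-1)r_0$.
Thus $\|x\|_1\leq3dr_0\leq2^k$, where $k=J+g(d)-4$.
It follows that $\sigma\ell(G_0)\subset Y^{+2^k}-Y^{+2^k}$ for
\begin{equation}\label{eq:Y}
Y=\{0,\sigma\ell(e_0),\ldots,\sigma\ell(e_{d-1})\}.
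\end{equation}
Lemma \ref{lem:expand} provides $Z$.
\end{proof}

\section*{Appendix D: proof of Theorem \ref{thm:sharp}}
The freedom in $\varepsilon$ and $\sigma$ allows us to make one chain end where another begins.

\begin{lem}\label{lem:splice}
Let $d\geq2$ and $J,\tau\geq0$ be integers with $\tau(L'-d)\leq J(d-1)$. Then
\[
E\big(d+J+g(d)\big)\geq E(d)+\tau.
\]
\end{lem}
\begin{proof}
Consider a chain of $m$ sets that starts at $B$, with $|B|\leq d$.
After translation, $B=\{0,b_1,\ldots,b_{d-1}\}$, possibly with repetitions.
The vector $\alpha$ of Lemma \ref{lem:good}(a) is $s$-good for all $s\leq\tau$.
Choose $v_0,\ldots,v_{d-1}\in\Z^d$ with
\[
\Big\|v_0-\frac{w_\tau}2e_0\Big\|_\tau\leq\delta,\qquad
\Big\|v_i-\frac{r_\tau}2(e_i-\alpha_ie_0)\Big\|_\tau\leq\delta
\]
for $i\geq1$.
All of them lie in $G_\tau$, and $|\ell_\alpha(v_i)|\leq\delta w_\tau$ for $i\geq1$.
The matrix $H=(v_{i,j}/r_\tau)_{i,j\geq1}$ differs from half the identity by at most $\delta$ in each entry.
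It is thus invertible, with $\|H^{-1}\|_{\infty\to\infty}\leq4$.

Given $\beta\in\R^{d-1}$, the conditions $\ell(v_i)=\beta_i$ for $i\geq1$ read
\[
r_\tau H\varepsilon=\big(\beta_i-\ell_\alpha(v_i)\big)_{i\geq1}.
\]
They determine $\varepsilon$ as an affine function of $\beta$.
If $\|\beta\|_\infty\leq\delta w_\tau$, then $r_\tau\|\varepsilon\|_1\leq8d\delta w_\tau=w_\tau$.
In that case Lemma \ref{lem:descend} applies, and \eqref{eq:perturb} gives $\ell(v_0)\geq(\frac12-2\delta)w_\tau>0$.

Now take $\beta_i=b_i/\sigma$.
Then $c=\sigma\ell(v_0)$ is an affine function of $\sigma$.
Its slope is the value of $\ell(v_0)$ at $\beta=0$, which is positive.
We may therefore choose $\sigma$ so that $\|\beta\|_\infty\leq\delta w_\tau$ and $c$ is a carrier for $B$.
The set $\sigma\ell(G_\tau)$ contains $B\cup\{-c\}$, so $\sigma\ell(G_\tau)\to B$ by \eqref{eq:simple}.
With Lemma \ref{lem:descend}, we obtain a chain of $m+J+g(d)+\tau$ sets, the first of which has at most $d+J+g(d)$ points.
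\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
All lower bounds below come from \eqref{eq:excess}, so they also hold for periodic chords.

(a) The equality follows from Theorem \ref{thm:upper}(b) and \eqref{eq:excess}.
For the strict inequality, apply Lemma \ref{lem:splice} with $\tau=1$, $J=\lceil\sqrt{L'}\rceil$, and $d=J+1$.
It gives $E(N)\geq1$ for all $N\geq2J+1+g(J+1)$.
This quantity is at most $2\sqrt L+\frac32\log_2L+C$.

(b) Let $\Phi=\ln\frac{L+1}{L+1-N}$, so that
\begin{equation}\label{eq:phi}
\frac N{L+1}\leq\Phi\leq\frac N{L+1-N}.
\end{equation}
Comparing the sum in \eqref{eq:upper} with an integral yields
\begin{align*}
D(N)&\leq(L+1+\log_2L)\sum_{d=0}^{N-1}\frac1{L+1-d}\\
&\leq(L+1+\log_2L)\,\Phi.
\end{align*}
If $N\leq\sqrt L$, then $D(N)\geq N\geq(L+1-\sqrt L)\Phi$, which suffices.

Suppose that $N>\sqrt L$.
Put $g_0=g(\lceil L\rceil)$, $J=g_0^2$, and $h=J+g_0=O(\ln^2L)$.
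For large $L$, we have $N>2h+2$.
Let $d_i=2+ih$, $n=\lfloor(N-2)/h\rfloor$, and
\[
F(x)=\frac{x-1}{L'-x}=\frac{L'-1}{L'-x}-1.
\]
For $0\leq i<n$, Lemma \ref{lem:splice} with $\tau=\lfloor JF(d_i)\rfloor$ and the monotonicity of $E$ give
\[
E(d_{i+1})\geq E(d_i)+JF(d_i)-1.
\]
The function $F$ is positive and increasing on $[2,L]$, and $d_{n-1}>N-2h$. Therefore
\begin{align*}
D(N)&\geq N+\frac Jh\int_2^{N-2h}F(x)\,\mathrm{d}x-\frac Nh\\
&\geq\frac Jh\,L\ln\frac{L'-2}{L'-N+2h}-\frac Nh\\
&\geq\frac Jh\,L(\Phi-\Psi)-\frac Nh,
\end{align*}
where $\Psi=\ln\big(1+\frac{h'}{L+1-N}\big)$ and $h'=2h+\kappa+4$.
We have $J/h=1-O(1/\ln L)$, and $N/h=O(L\Phi/\ln^2L)$ by \eqref{eq:phi}.

It remains to bound $\Psi/\Phi$.
If $N\leq L-\sqrt L$, then
\[
\frac\Psi\Phi\leq\frac{h'(L+1)}{N(L+1-N)}=\frac{h'}N+\frac{h'}{L+1-N}\leq\frac{2h'}{\sqrt L}.
\]
Otherwise, $\Phi\geq\frac12\ln L-1$ and $\Psi\leq\ln(1+h')=O(\ln\ln L)$.
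In both cases, $\Psi/\Phi=O(\ln\ln L/\ln L)$.
\end{proof}

\section*{Appendix E: proof of Theorem \ref{thm:infinite}}
\begin{proof}
(a) Take $d=\lceil L'\rceil$ and $J=0$.
By Lemma \ref{lem:good}(a), the vector $\alpha=(2^{j/d})_j$ is $s$-good for every $s$.
With $\varepsilon=0$ and $\sigma=1$, the sets and windows of Lemma \ref{lem:descend} do not depend on $\tau$.
They form an infinite chain that starts at a set $Z$ with $|Z|\leq N_\ast$.
Let $c''$ be a carrier for $Z$.
Lemma \ref{lem:realize}, with $\zeta=0$, applies at every order to
\[
\y(t)=\sum_{f\in c''+Z}\cos(ft).
\]

(b) By Lemma \ref{lem:descend}, the centers of the windows of this chain satisfy $\mu_j\geq C_1\rho^{-j}$ for all $j$, with some $C_1>0$.
Given $m\geq1$, round each frequency of $\y$ to the nearest multiple of $f_0=\eta C_1(2\rho)^{-m}$.
The rounded frequencies are positive, and Lemma \ref{lem:realize} with $\zeta=f_0$ shows that the new chord has depth at least $m$.
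Its harmonic numbers are below $C_2(2\rho)^m$, where $C_2$ does not depend on $m$.
Since $2\rho=2^{L+\kappa+4}$, it suffices to take
\[
m=\Big\lfloor\frac{M-\log_2C_2}{L+\kappa+4}\Big\rfloor.
\]
If this number is below one, the claim is trivial for a suitable $C_{\bm\psi}$.

(c) Take $d=\lceil L'\rceil+1$, $J=0$, and $\varepsilon=0$.
As $d\geq8$, we have $g(d)\leq g(d-1)+1$, so $d+g(d)\leq N_\ast+2$.
Let $\alpha$ range over the set of Lemma \ref{lem:good}(b), and let $\sigma$ range over $[1,2]$.
As in (a), each choice gives an infinite chain.

The set $Y$ in \eqref{eq:Y} stays within $[0,4]$.
Thus the carriers $c_0,\ldots,c_k,c,c'$ of Lemma \ref{lem:expand}, followed by a carrier $c''$ for $Z$, may be chosen freely in fixed bounded intervals of positive length.
Indeed, each set to be carried is bounded uniformly in the preceding choices.
By \eqref{eq:seed}, the frequencies are obtained by adding $c''$ to each entry of
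\[
(0,\sigma,\sigma\alpha_1,\ldots,\sigma\alpha_{d-1},c_0,\ldots,c_k,-c',-c'-c).
\]
The resulting vector is an invertible linear image of $(c'',\sigma,\sigma\alpha,c_0,\ldots,c_k,c,c')$, which ranges over a set of positive measure in $\R^{d+g(d)}$.
By Lemma \ref{lem:realize}, the remaining $N-d-g(d)$ frequencies may be arbitrary.

Fix such a frequency vector and its path.
The time average of $\U{m}\y$ is a polynomial in the variables $a_n\cos\varphi_n$ and $a_n\sin\varphi_n$.
It is positive when all $a_n=1$ and all $\varphi_n=0$, so its zero set has measure zero.
The union of these zero sets over $m$ has measure zero as well.
\end{proof}

\end{document}
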